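\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,bm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}

\begin{document}

\begin{frontmatter}

\title{A Sufficient Maximum Principle Without Concavity For Feedback Control Of Systems With Additive Multidimensional L\'{e}vy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider systems in $\R^m$ with additive L\'{e}vy noise, bounded and differentiable coefficients, and an arbitrary compact control domain. Suppose that the characteristic exponent satisfies $\Rea\psi(\xi)/|\xi|\to\infty$. We prove that every Borel feedback control which satisfies the maximum principle in normal form, from a single initial state, is optimal among all admissible controls. No convexity or concavity is assumed, and the L\'{e}vy measure may be singular and asymmetric. The growth condition is sharp for $m\geq3$. If $\Rea\psi(\xi)=O(|\xi|)$ and a weak scaling condition holds, as for Cauchy and normal inverse Gaussian noise, we construct a smooth problem with a feedback control that satisfies the maximum principle and is not optimal. Both results rest on the fact that the curl of the adjoint field solves the induction equation of dynamo theory.
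\end{abstract}

\begin{keyword}
Stochastic optimal control\sep Sufficient maximum principle\sep Feedback control\sep L\'{e}vy processes\sep Teugels martingales\sep Kinematic dynamo.

{\bf MSC Subject Classification}: 93E20\sep 49K45\sep 60G51\sep 60H10\sep 76W05
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec1}

The stochastic maximum principle gives conditions that an optimal control must satisfy. For diffusions it goes back to Kushner \cite{Ku} and Bismut \cite{Bi}, and Peng \cite{Pe} treated nonconvex control domains with a controlled diffusion term. Tang and Li \cite{TL} included jumps and terminal constraints. Nualart and Schoutens \cite{NS} represented the martingales of a L\'{e}vy process by Teugels martingales. For systems driven by these martingales, Meng and Tang \cite{MT} proved a maximum principle with a convex control domain. Lin \cite{Li} stated one for multidimensional L\'{e}vy processes, nonconvex domains and terminal constraints. Ma, Meng and Tang \cite{MMT} have recently shown that the second-order term of \cite{TL} must be replaced by a nonlocal term when the jumps are controlled. When the control acts only on the drift, all these principles come down to a first-order condition.

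In applications the principle is used in the other direction. One finds a feedback that satisfies it, and one wants to conclude that this feedback is optimal. The sufficient maximum principles for jump processes (Framstad, {\O}ksendal and Sulem \cite{FOS}, Meng and Tang \cite{MT}) allow this when the Hamiltonian and the terminal payoff are concave. Most nonlinear systems do not have this property.

The known ways of avoiding concavity need regularity. In deterministic control, Boltyanskii \cite{Bo} and Piccoli and Sussmann \cite{PS} proved that a whole field of extremals is optimal if it forms a regular synthesis. For nondegenerate diffusions whose Hamiltonian has a Lipschitz minimizer, sufficiency can be deduced from Delarue's uniqueness theorem for forward-backward equations \cite{De}. Related results for smooth feedbacks of diffusions are due to Josa-Fombellida and Rinc\'{o}n-Zapatero \cite{JR} and, for quadratic control costs, to Domingo-Enrich et al.\ \cite{DE}. On a nonconvex domain, however, the minimizer is usually discontinuous, and a jump noise need not have the smoothing properties of Brownian motion.

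This paper asks how much L\'{e}vy noise is needed to make the maximum principle sufficient for feedback controls. We study
\[
dx(t)=g(t,x(t),v(t))\,dt+dL(t),
\]
where $L$ is a L\'{e}vy process in $\R^m$ with characteristic exponent $\psi$. The coefficients and their derivatives in $x$ are bounded, and the control domain is any compact metric space. There are three main points.

First, if $\Rea\psi(\xi)/|\xi|\to\infty$, then every feedback control that satisfies the maximum principle in normal form is globally optimal (Theorem \ref{thm:suff}). The feedback need only be Borel measurable, the principle is assumed only along one state process, and a terminal constraint in expectation is allowed. Thus the noise replaces both the concavity and the regular synthesis.

Secondly, the growth condition is sharp in dimension $m\geq3$. If $\Rea\psi(\xi)=O(|\xi|)$ and $\Rea\psi$ satisfies a weak scaling condition, then sufficiency fails for a problem with smooth data (Theorem \ref{thm:fail}). For nondegenerate $\alpha$-stable noise in these dimensions, sufficiency therefore holds exactly when $\alpha>1$. The failure at $\alpha=1$ is perhaps unexpected, because Cauchy noise already prevents shocks in Hamilton--Jacobi equations (Silvestre \cite{Si}).

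Finally, one mechanism explains both results. The adjoint process of a feedback is a vector field evaluated along the state, and the feedback is optimal if this field is a gradient. The maximum condition implies that the curl of the field solves the induction equation for a magnetic field, with the controlled drift as velocity and the generator of $L$ as resistivity. The curl vanishes at the terminal time. So sufficiency can fail only if a bounded flow can build up a magnetic field from zero in finite time.

The passage from a closed momentum form to optimality is the idea of Weierstrass field theory. Our $L^2$ estimates follow the perturbation method of Tanaka, Tsuchiya and Watanabe \cite{TTW} and Kurenok \cite{Kr}, who used the same growth condition for one-dimensional equations with measurable drift. The counterexample alternates short stirring pulses with diffusive pauses. This device is due to Backus \cite{Ba}; see Childress and Gilbert \cite{CG} for pulsed flows and strong shears, and Rowan \cite{Ro} for a recent construction. Obtaining nonuniqueness by repeating a step at shrinking scales goes back to Pli\'{s} \cite{Pl}.

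The paper is organized as follows. Section 2 describes the noise and the backward equation. Section 3 states the problem and proves two preliminary lemmas. Section 4 introduces the adjoint field and proves the sufficient maximum principle. Section 5 shows that the growth condition is sharp, and Section 6 concludes.

\section{L\'{e}vy noise and linear BSDEs}\label{sec2}

Let $L$ be an $\R^m$-valued L\'{e}vy process with triplet $(a,\Sigma,\nu)$; see Sato \cite{Sa}. Its exponent is defined by $\E e^{i\xi\cdot L(t)}=e^{-t\psi(\xi)}$, so that
\[
\Rea\psi(\xi)=\tfrac12\,\xi\cdot\Sigma\xi+\int(1-\cos\xi\cdot z)\,\nu(dz).
\]
Write $\delta_zf=f(\cdot+z)-f$. The semigroup and the generator of $L$ are
\[
P_tf(x)=\E f(x+L(t)),\qquad
\cL f=a\cdot\nabla f+\tfrac12\operatorname{tr}(\Sigma\nabla^2f)+\int\big(\delta_zf-1_{|z|\leq1}\,z\cdot\nabla f\big)\nu(dz).
\]
In Sections 3 and 4 the only hypothesis on the noise is the following.

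\begin{assu}\label{A:noise}
$\Rea\psi(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$.
\end{assu}

It holds if $\Sigma$ is nonsingular. It also holds for stable and exponentially tempered stable processes of index $\alpha>1$ whose jumps span $\R^m$, and it persists when an independent L\'{e}vy process is added.

A \emph{stochastic basis} is a filtered probability space $(\Omega,\mathscr F,(\mathscr F_t),\mathbb P)$ satisfying the usual conditions, on which $L$ is adapted and has increments independent of the past. Fix $T>0$. Let $c$ and $f$ be bounded progressive processes, matrix-valued and vector-valued respectively, and let $\eta$ be bounded and $\mathscr F_T$-measurable. By Picard iteration, the linear BSDE
\[
-dp(t)=[c(t)p(t)+f(t)]\,dt-d\mathcal M(t),\qquad p(T)=\eta,
\]
has a unique solution with $p$ bounded and c\`{a}dl\`{a}g and $\mathcal M$ a martingale starting from zero. It is characterized by
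\begin{equation}\label{bsde}
p(t)=\E\Big[\eta+\int_t^T[c(s)p(s)+f(s)]\,ds\,\Big|\,\mathscr F_t\Big].
\end{equation}

This covers systems driven by Teugels martingales with constant coefficients. Let $Z^1,Z^2,\dots$ be the orthonormalized Teugels martingales of a multidimensional L\'{e}vy process with exponential moments, as in \cite{NS,Li}. If $\gamma^j\in\R^m$ and $\sum_j|\gamma^j|^2<\infty$, then $L=\sum_j\gamma^jZ^j$ is a L\'{e}vy process. In the natural filtration one has $d\mathcal M=\sum_jJ^j\,dZ^j$, which gives the usual form of the adjoint equation. We shall need neither this representation nor any moment of $L$.

\section{Notations and preliminary lemmas}\label{sec3}

Fix $x_0\in\R^m$ and a compact metric space $\cU$. An \emph{admissible control} is a predictable $\cU$-valued process $v$ on some stochastic basis. Its state and cost are given by
\begin{equation}\label{state}
dx(t)=g(t,x(t),v(t))\,dt+dL(t),\qquad x(0)=x_0,
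\end{equation}
\begin{equation}\label{cost}
J(v)=\E\int_0^T\ell(t,x(t),v(t))\,dt+\E h(x(T)).
\end{equation}
The problem is to minimize $J$ subject to
\begin{equation}\label{constr}
\E G(x(T))\in Q\subset\R^k .
\end{equation}
The choice $G=0$, $Q=\{0\}$ gives the unconstrained problem.

\begin{assu}\label{A:data}
The functions $g$ and $\ell$ are differentiable in $x$. The functions $g,\ell,g_x,\ell_x$ are bounded, Borel, and continuous in $(x,v)$. The functions $h$ and $G$ belong to $C_b^2$.
\end{assu}

An admissible control $u$ with state $y$ is a \emph{feedback control} if $u(t)=\bv(t,y(t))$ for $dt\otimes d\mathbb P$-almost all $(t,\omega)$, where $\bv:[0,T]\times\R^m\to\cU$ is Borel.

For scalar, vector or matrix functions on $[0,T]\times\R^m$ and $\lambda\geq0$, put
\[
\|f\|_\lambda^2=\sup_{x'\in\R^m}\int_0^T\!\!\int_{|x-x'|<1}e^{-2\lambda(T-t)}|f(t,x)|^2\,dx\,dt .
\]
These norms are equivalent. Let $\X$ be the space on which they are finite, and let $\X^1=\{f\in\X:\nabla f\in\X\}$. The symbol $\nabla$ always refers to $x$. Convergence in $L^q_{loc}$ means convergence in $L^q([0,T]\times B)$ for every ball $B$. Define
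\[
Rf(t)=\int_t^TP_{s-t}f(s)\,ds .
\]
This is the mild solution of $\partial_tw+\cL w=-f$ with $w(T)=0$.

\begin{lem}\label{lem:res}
Let Assumption \ref{A:noise} hold.

1) For large $\lambda$ and all $f\in\X$,
\[
\|Rf\|_\lambda+\|\nabla Rf\|_\lambda\leq\varepsilon(\lambda)\|f\|_\lambda,
\]
where $\varepsilon(\lambda)\to0$ as $\lambda\to\infty$.

2) If $(f_n)$ is bounded in $\X$ and $f_n\to f$ weakly in $L^2_{loc}$, then $Rf_n\to Rf$ and $\nabla Rf_n\to\nabla Rf$ strongly in $L^2_{loc}$.
\end{lem}

\noindent Proof. Extend $f$ by zero for $t>T$. Then $Rf(t,x)=\int_0^T\E f(t+r,x+L(r))\,dr$ is an average of translates of $f$. Minkowski's inequality gives $\|Rf\|_\lambda\leq\lambda^{-1}\|f\|_\lambda$. By dominated convergence, $R$ preserves weak $L^2_{loc}$ convergence of sequences bounded in $\X$.

For $F\in L^2([0,T]\times\R^m)$, the Fourier transform in $x$ and Young's inequality in $t$ give
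\begin{equation}\label{young}
\big\|e^{-\lambda(T-\cdot)}\widehat{RF}(\cdot,\xi)\big\|_{L^2(0,T)}
\leq\frac{\big\|e^{-\lambda(T-\cdot)}\hat F(\cdot,\xi)\big\|_{L^2(0,T)}}{\lambda+\Rea\psi(\xi)} .
\end{equation}
By Assumption \ref{A:noise},
\[
\varepsilon_0(\lambda):=\sup_\xi\frac{|\xi|}{\lambda+\Rea\psi(\xi)}\longrightarrow0\qquad(\lambda\to\infty).
\]

Suppose first that $f$ is smooth with compact support, and put $w=Rf$. Let $\chi$ be a translate of a fixed smooth cutoff that equals one on the unit ball and vanishes outside the ball of radius two. Then $\chi w=RF$, where $F=\chi f-Kw$ and
\begin{align*}
Kw=\cL(\chi w)-\chi\cL w={}&\big(a\cdot\nabla\chi+\tfrac12\operatorname{tr}(\Sigma\nabla^2\chi)\big)w+\Sigma\nabla\chi\cdot\nabla w
+\int_{|z|>1}\delta_z\chi\;w(\cdot+z)\,\nu(dz)\\
&+\int_{|z|\leq1}\big[\delta_z\chi\,\delta_zw+(\delta_z\chi-z\cdot\nabla\chi)w\big]\nu(dz).
\end{align*}
The function $\delta_z\chi$ is supported in two balls of radius two, and $\int(1\wedge|z|^2)\,\nu(dz)<\infty$. Hence
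\begin{equation}\label{comm}
\|e^{-\lambda(T-\cdot)}F\|_{L^2}\leq C\big(\|f\|_\lambda+\|w\|_\lambda+\|\nabla w\|_\lambda\big),
\end{equation}
with $C$ independent of $\lambda$ and of the translate. By \eqref{young}, $\|\nabla w\|_\lambda$ is at most $\varepsilon_0(\lambda)$ times the right side of \eqref{comm}. Absorbing the last term proves 1) for such $f$. Truncation, mollification and weak limits extend 1) to all $f\in\X$. They also extend the representation $\chi Rf=RF$ with $\|F\|_{L^2}\leq C\|f\|_0$.

For 2), write $\chi Rf_n=RF_n$ with $(F_n)$ bounded in $L^2$. By \eqref{young}, the part of $\chi Rf_n$ with frequencies $|\xi|>\varrho$ tends to zero in $L^2(0,T;H^1)$ as $\varrho\to\infty$, uniformly in $n$. For fixed $\varrho$, the remaining part and its time derivative are bounded in $L^2(0,T;H^2)$. The functions $\chi Rf_n$ have a common compact support. By the Kolmogorov--Riesz criterion they are relatively compact in $L^2(0,T;H^1)$, and their weak limit has already been identified. $\Box$

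\begin{lem}\label{lem:occ}
Let Assumption \ref{A:noise} hold. Let $x(t)=x_0+\int_0^t\beta(s)\,ds+L(t)$, where $\beta$ is progressive and $|\beta|\leq K$. Then the occupation measure $\mathbb P(x(t)\in dx)\,dt$ has a density $\rho$, and
\[
\int_0^T\!\!\int t^{2m+2}\rho(t,x)^2\,dx\,dt\leq C,
\]
where $C$ depends only on $\psi$, $K$ and $T$.
\end{lem}

\noindent Proof. Choose $\lambda\geq1$ with $(K+1)\varepsilon_0(\lambda)\leq\frac12$. Convolve the measures $\mathbb P(x(t)\in dx)$ and $\E[\beta(t);x(t)\in dx]$ with a Gaussian density, and multiply by $t^{m+1}e^{-\lambda t}$. This gives square integrable functions $n$ and $j$ with $|j|\leq Kn$. Put $\hat n(t,\xi)=\int e^{i\xi\cdot x}n(t,x)\,dx$. It\^{o}'s formula gives
\[
\partial_t\hat n+(\lambda+\psi)\hat n=i\xi\cdot\hat\jmath+\frac{m+1}{t}\,\hat n,\qquad \hat n(0,\cdot)=0 .
\]
Where $t|\xi|\geq m+1$, the last term is bounded by $|\xi||\hat n|$. Elsewhere it is bounded by $(m+1)t^m$, and this function is square integrable on $\{t|\xi|<m+1\}$. As in \eqref{young}, we obtain
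\[
\|n\|_{L^2}\leq(K+1)\varepsilon_0(\lambda)\|n\|_{L^2}+C .
\]
So $\|n\|_{L^2}\leq2C$, whatever the variance of the Gaussian. Let this variance tend to zero. $\Box$

\section{Adjoint equations and the sufficient maximum principle}\label{sec4}

Assumptions \ref{A:noise} and \ref{A:data} are in force in this section. The Hamiltonian and its minimum are
\[
\cH(t,x,v,p)=\ell(t,x,v)+p\cdot g(t,x,v),\qquad \cH^*(t,x,p)=\min_{v\in\cU}\cH(t,x,v,p).
\]
Fix a multiplier $\mu\in\R^k$ and put $h^\mu=h+\mu\cdot G$. The adjoint equation of an admissible control $u$ with state $y$ is
\begin{equation}\label{adj}
-dp(t)=\cH_x(t,y(t),u(t),p(t))\,dt-d\mathcal M(t),\qquad p(T)=h^\mu_x(y(T)).
\end{equation}
The second-order adjoint equation plays no role, because the noise is not controlled.

We shall also use relaxed feedbacks. Let $\cY$ be the set of Borel maps $\bw$ from $[0,T]\times\R^m$ to the probability measures on $\cU$, where maps that agree almost everywhere are identified. In the weak* topology of the dual of $L^1([0,T]\times\R^m;C(\cU))$, the set $\cY$ is convex, compact and metrizable (Warga \cite[Chapter IV]{Wa}). We identify a point of $\cU$ with its Dirac measure. A function of $v$ evaluated at a measure means its integral. For $\bw\in\cY$, put $b(t,x)=g(t,x,\bw(t,x))$ and consider
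\begin{equation}\label{field}
\bp=P_{T-t}h^\mu_x+R\big[(b\cdot\nabla)\bp+\cH_x(t,x,\bw,\bp)\big].
\end{equation}

\begin{lem}\label{lem:field}
Equation \eqref{field} has a unique solution $\bp^{\bw}\in\X^1$, which we call the adjoint field of $\bw$. It is bounded uniformly in $\bw$, and $\bw\mapsto\bp^{\bw}$ is continuous from $\cY$ to $L^2_{loc}$.
\end{lem}

\noindent Proof. The bracket in \eqref{field} has the form $(b\cdot\nabla)\bp+c\bp+f$, with $b,c,f$ bounded uniformly in $\bw$. By Lemma \ref{lem:res}, the right side of \eqref{field} is a contraction of $\X^1$ for large $\lambda$. This gives existence, uniqueness and a uniform bound in $\X^1$.

Suppose that $(b_n,c_n,f_n)\to(b,c,f)$ weak* in $L^\infty$, and let $\bp_n$ be the corresponding solutions. The brackets are bounded in $\X$. By part 2) of Lemma \ref{lem:res}, $\bp_n$ and $\nabla\bp_n$ converge strongly in $L^2_{loc}$ along a subsequence. We can therefore pass to the limit in the products, and the limit solves \eqref{field}. By uniqueness the whole sequence converges. This proves continuity.

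The same argument applies when $b,c,f$ and $h^\mu_x$ are replaced by their mollifications. For these smooth data the Feynman--Kac formula bounds the solution by $e^{T\|c\|_\infty}(\|h^\mu_x\|_\infty+T\|f\|_\infty)$. The bound passes to the limit. $\Box$

\begin{lem}\label{lem:ident}
Let $u$ be a feedback control with state $y$. If $\bw\in\cY$ and $\bw(t,y(t))=u(t)$ almost everywhere, then the solution of \eqref{adj} satisfies $p(t)=\bp^{\bw}(t,y(t))$ for $dt\otimes d\mathbb P$-almost all $(t,\omega)$.
\end{lem}

\noindent Proof. Write $\bp=\bp^{\bw}$, and let $F\in\X$ be the bracket in \eqref{field}. A subscript $\delta$ denotes convolution in $x$ with a smooth, compactly supported approximate identity. The function $\bp_\delta$ is bounded together with its derivatives in $x$. It is absolutely continuous in $t$, and $\partial_t\bp_\delta+\cL\bp_\delta=-F_\delta$.

Fix $t>0$ and $\varrho>0$, and let $\sigma=T\wedge\inf\{s\geq t:|y(s)|>\varrho\}$. By It\^{o}'s formula,
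\[
\bp_\delta(t,y(t))=\E\Big[\bp_\delta(\sigma,y(\sigma))+\int_t^\sigma\big(F_\delta-(b\cdot\nabla)\bp_\delta\big)(s,y(s))\,ds\,\Big|\,\mathscr F_t\Big].
\]
As $\delta\to0$, the function $F_\delta-(b\cdot\nabla)\bp_\delta$ converges to $\cH_x(\cdot,\bw,\bp)$ in $L^2_{loc}$. By Lemma \ref{lem:occ}, the integral converges in $L^1(\mathbb P)$. The first term on the right is uniformly bounded, and it equals $(h^\mu_x)_\delta(y(T))$ on $\{\sup_s|y(s)|\leq\varrho\}$. For almost every $t$ the variable $y(t)$ has a density, so the left side converges to $\bp(t,y(t))$.

Letting $\delta\to0$ and then $\varrho\to\infty$, we find for almost every $t$ that
\[
\bp(t,y(t))=\E\Big[h^\mu_x(y(T))+\int_t^T\cH_x\big(s,y(s),u(s),\bp(s,y(s))\big)ds\,\Big|\,\mathscr F_t\Big].
\]
Subtract \eqref{bsde} and apply Gronwall's inequality to $\E|\bp(t,y(t))-p(t)|$. $\Box$

\medskip
We can now state the main result.

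\begin{theorem}\label{thm:suff}
Let Assumptions \ref{A:noise} and \ref{A:data} hold. Let $u$ be a feedback control whose state $y$ satisfies \eqref{constr}. Suppose that, for some $\mu\in\R^k$ and the corresponding solution $p$ of \eqref{adj}, the following two conditions hold.

1) The maximum condition:
\begin{equation}\label{maxcond}
\cH(t,y(t),v,p(t))-\cH(t,y(t),u(t),p(t))\geq0\quad\text{for all }v\in\cU,\quad\text{a.e., a.s.}
\end{equation}

2) The transversality condition:
\begin{equation}\label{transv}
\mu\cdot\big(z-\E G(y(T))\big)\leq0\quad\text{for all }z\in Q .
\end{equation}

Then $J(u)\leq J(v)$ for every admissible control $v$, on any stochastic basis, whose state satisfies \eqref{constr}.
\end{theorem}

\noindent\textbf{Proof}

\textsl{Step 1. Extending the extremal to a synthesis.} Let $\bv$ be the feedback of $u$. Let $\rho$ be the occupation density of $y$ given by Lemma \ref{lem:occ}, and put $D=\{\rho>0\}$. Condition \eqref{maxcond} says nothing about $\bv$ outside $D$, so we redefine it there.

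Let $\cY_D$ be the compact convex set of those $\bw\in\cY$ which equal $\bv$ almost everywhere on $D$. For $\bw,\bw'\in\cY$ define
\[
\Delta(\bw',\bw)=\cH(t,x,\bw',\bp^{\bw})-\cH^*(t,x,\bp^{\bw})\geq0 .
\]
For $\bw\in\cY_D$, let $\Gamma(\bw)$ be the set of $\bw'\in\cY_D$ such that
\[
\iint_{D^c}e^{-|x|}\Delta(\bw',\bw)\,dx\,dt=0 .
\]
This set is convex, and it is nonempty by measurable selection of a minimizer. By Lemma \ref{lem:field}, the integral is jointly continuous in $(\bw',\bw)$, so $\Gamma$ has a closed graph. A correspondence with closed graph and nonempty convex values on a compact convex subset of a locally convex space has a fixed point (Glicksberg \cite{Gl}). Fix $\bw\in\Gamma(\bw)$, and put $\bp=\bp^{\bw}$.

The process $(t,y(t))$ spends no time in $D^c$ or in any Lebesgue null set. Hence $\bw(t,y(t))=u(t)$ almost everywhere, and Lemma \ref{lem:ident} gives $p(t)=\bp(t,y(t))$. Now \eqref{maxcond} says that $\iint\rho\,\Delta(\bw,\bw)\,dx\,dt=0$. So $\Delta(\bw,\bw)$ vanishes almost everywhere on $D$ as well as on $D^c$. That is,
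\begin{equation}\label{synth}
\cH(t,x,\bw(t,x),\bp(t,x))=\cH^*(t,x,\bp(t,x))=:\Theta(t,x)\quad\text{a.e. on }[0,T]\times\R^m .
\end{equation}

\textsl{Step 2. Differentiating the minimized Hamiltonian.} The function $\cH^*$ is Lipschitz in $(x,p)$ for bounded $p$, uniformly in $t$. Thus $\Theta$ is bounded and belongs to $\X^1$.

Fix an index $i$. For almost every $t$, the functions $\bp(t,\cdot)$ and $\Theta(t,\cdot)$ have versions that are absolutely continuous on almost every line parallel to $e_i$. Let $x$ be a point of such a line at which both are differentiable along the line and \eqref{synth} holds. On this line, the function
\[
x'\longmapsto\cH\big(t,x',\bw(t,x),\bp(t,x')\big)-\Theta(t,x')
\]
is nonnegative and vanishes at $x$. Its derivative at $x$ is therefore zero. With $b=g(t,x,\bw)$, this gives
\[
\partial_i\Theta=\cH_{x_i}(t,x,\bw,\bp)+\sum_jb_j\,\partial_i\bp_j\quad\text{a.e.}
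\]
No derivative of the feedback has been taken. For a vector field $A$, put
\[
(b\lrcorner dA)_i=\sum_jb_j(\partial_jA_i-\partial_iA_j).
\]
Then \eqref{field} becomes
\begin{equation}\label{cartan}
\bp=P_{T-t}h^\mu_x+R[\nabla\Theta]+R[b\lrcorner d\bp].
\end{equation}

\textsl{Step 3. The adjoint field is a gradient.} Define
\[
W=P_{T-t}h^\mu+R\Theta .
\]
Then $\nabla W=P_{T-t}h^\mu_x+R[\nabla\Theta]$, and this belongs to $\X^1$ by Lemma \ref{lem:res}. Let $A=\bp-\nabla W\in\X^1$. Mixed derivatives of $W$ commute, so $b\lrcorner d\bp=b\lrcorner dA$. Equation \eqref{cartan} reduces to the linear homogeneous equation
\begin{equation}\label{induction}
A=R[b\lrcorner dA].
\end{equation}
By Lemma \ref{lem:res},
\[
\|A\|_\lambda+\|\nabla A\|_\lambda\leq C\|g\|_\infty\,\varepsilon(\lambda)\|\nabla A\|_\lambda .
\]
Taking $\lambda$ large, we get $A=0$. Thus $\bp=\nabla W$, and $W$ is a mild solution of the Bellman equation $\partial_tW+\cL W+\cH^*(t,x,\nabla W)=0$.

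\textsl{Step 4. Verification.} The mollifications $W_\delta$ are continuous in $(t,x)$ and satisfy
\[
\partial_tW_\delta+\cL W_\delta=-\Theta_\delta,\qquad \nabla W_\delta=\bp_\delta,\qquad W_\delta(T)=h^\mu_\delta .
\]
Since $\bp$ is bounded, they converge uniformly to a continuous version of $W$. Let $v$ be any admissible control, with state $x$. It\^{o}'s formula gives
\[
\E h^\mu_\delta(x(T))=W_\delta(0,x_0)+\E\int_0^T\big[g(t,x(t),v(t))\cdot\bp_\delta(t,x(t))-\Theta_\delta(t,x(t))\big]dt .
\]
The functions $\bp_\delta$ and $\Theta_\delta$ converge boundedly and almost everywhere. By Lemma \ref{lem:occ} we may let $\delta\to0$. Adding the running cost, we obtain
\begin{equation}\label{verif}
J(v)+\mu\cdot\E G(x(T))=W(0,x_0)+\E\int_0^T\big[\cH\big(t,x(t),v(t),\bp(t,x(t))\big)-\Theta(t,x(t))\big]dt .
\end{equation}
The integrand is nonnegative, and by \eqref{synth} it vanishes for $v=u$. If $x$ satisfies \eqref{constr}, then \eqref{transv} gives
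\[
J(v)-J(u)\geq-\mu\cdot\big(\E G(x(T))-\E G(y(T))\big)\geq0 .
\]
This proves Theorem \ref{thm:suff}. $\Box$

\medskip
Feedbacks that almost satisfy the maximum condition are almost optimal, in the following sense.

\begin{cor}\label{cor:stab}
Let Assumptions \ref{A:noise} and \ref{A:data} hold, with no terminal constraint. Let $u_n$ be feedback controls with feedbacks $\bv_n$. If $\Delta(\bv_n,\bv_n)\to0$ in $L^1_{loc}$, then $J(u_n)\to\inf J$.
\end{cor}

\noindent Proof. By passing to subsequences we may assume that $\bv_n\to\bw$ in $\cY$. Lemma \ref{lem:field} gives $\Delta(\bw,\bw)=0$ and $\Delta(\bv_n,\bw)\to0$ in $L^1_{loc}$. Steps 2--4 apply to $\bw$. They show that $W(0,x_0)\leq\inf J$ and
\[
J(u_n)-W(0,x_0)=\iint\rho_n\,\Delta(\bv_n,\bw)\,dx\,dt ,
\]
where $\rho_n$ is the occupation density of the state of $u_n$. The functions $\Delta(\bv_n,\bw)$ are uniformly bounded. The densities $\rho_n$ are tight, and by Lemma \ref{lem:occ} they are uniformly integrable. So the integral tends to zero. $\Box$

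\section{Sharpness of the growth condition}\label{sec5}

We now replace Assumption \ref{A:noise} by the following one.

\begin{assu}\label{A:crit}
We have $m\geq3$, and there are $c,C,\beta>0$ such that
\[
0<\Rea\psi(\xi)\leq C|\xi|,\qquad
\Rea\psi(\eta)\geq c\Big(\frac{|\eta|}{|\xi|}\Big)^{\beta}\Rea\psi(\xi)
\qquad\text{for }|\eta|\geq|\xi|\geq1 .
\]
\end{assu}

It holds for every nondegenerate stable process of index $\alpha\leq1$. It also holds for nondegenerate normal inverse Gaussian processes, which have exponential moments and hence Teugels martingales of all orders.

\begin{theorem}\label{thm:fail}
Let Assumption \ref{A:crit} hold, and let $T>0$ and $x_0\in\R^m$ be given. There is an unconstrained problem with the following properties.

1) The domain $\cU$ is a closed ball in $\R^m$, $g(t,x,v)=v$ and $h=0$. The running cost $\ell$ is $C^\infty$ on $[0,T]\times\R^m\times\cU$ and periodic in $x$.

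2) There is a feedback control $u$, adapted to the filtration of $L$, such that for every $t<T$ the value $u(t)$ is the unique minimizer of $\cH(t,y(t-),\cdot,p(t-))$. In particular \eqref{maxcond} holds.

3) The control $u$ is not optimal.
\end{theorem}

We shall construct a flow for which \eqref{induction} has a nonzero solution, up to a gradient. Everything will depend only on the first three coordinates, so we may work with the restriction of $\psi$ to $\R^3$.

Vector fields on $\mathbb T^3=(\R/2\pi\mathbb Z)^3$ are regarded as $1$-forms. Their Lie derivative along a velocity $b$ and their pullback by a map $\Phi$ are
\[
(\mathfrak L_bA)_j=\sum_i\big(b_i\,\partial_iA_j+A_i\,\partial_jb_i\big),\qquad
(\Phi^*A)_j=\sum_i(A_i\circ\Phi)\,\partial_j\Phi_i .
\]
We write $\langle\cdot\rangle$ for the mean over $\mathbb T^3$, and $\langle\cdot\rangle_i$ for the mean in the $i$th variable. The Sobolev spaces $H^k$ are taken with the normalized measure. The first lemma identifies the leading effect of a strong shear.

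\begin{lem}\label{lem:shear}
Let $\Omega\in C^\infty(\mathbb T^3)$ be independent of the $i$th variable. Put $\Phi(y)=y+M\Omega(y)e_i$ and $SA=\langle A_i\rangle_i\nabla\Omega$. Then
\[
\|\Phi^*A-M\,SA\|_{H^{-1}}\leq C\|A\|_{H^1},
\]
with $C$ independent of $M$.
\end{lem}

\noindent Proof. Write $A_i=\langle A_i\rangle_i+\partial_i\phi$ with $\|\phi\|_{H^1}\leq\|A\|_{H^1}$. We have
\[
\Phi^*A=A\circ\Phi+M(A_i\circ\Phi)\nabla\Omega,\qquad
\nabla(\phi\circ\Phi)=(\nabla\phi)\circ\Phi+M\big((\partial_i\phi)\circ\Phi\big)\nabla\Omega .
\]
Hence $\Phi^*A-M\,SA=(A-\nabla\phi)\circ\Phi+\nabla(\phi\circ\Phi)$. The claim follows because $\Phi$ preserves volume. $\Box$

\begin{lem}\label{lem:dynamo}
Let Assumption \ref{A:crit} hold and let $T>0$. There are a bounded smooth velocity $b$ on $(0,T]\times\mathbb T^3$ and a smooth field $A$ on $[0,T]\times\mathbb T^3$ such that
\begin{equation}\label{dyn}
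\partial_sA=\cL A+\mathfrak L_bA\quad(0<s\leq T),\qquad A(T,\cdot)\not\equiv0 .
\end{equation}
Moreover, $A$, $A\cdot b$, $e^{-1/s}b$ and $e^{-1/s}|b|^2$ tend to zero as $s\to0$, uniformly in $x$ and together with all their derivatives.
\end{lem}

\noindent Proof.

\textsl{Step 1. Scales and frames.} For $n\geq0$ put
\[
N_n=2^{\lfloor\sqrt n\rfloor},\qquad q_n=N_{n+1}/N_n\in\{1,2\},\qquad \Lambda_n=\max_{i\leq3}\Rea\psi(N_ne_i).
\]
Then $c'N_n^\beta\leq\Lambda_n\leq CN_n$ for some $c'>0$. Let $a^n\in\R^3$ have the components $-\operatorname{Im}\psi(N_ne_i)/N_n$, and define
\[
\psi_n(\xi)=\Lambda_n^{-1}\big[\psi(N_n\xi)+iN_n\,a^n\cdot\xi\big].
\]
This is a L\'{e}vy exponent, so $\sqrt{|\psi_n|}$ is subadditive. Also $\psi_n(\pm e_i)\in[0,1]$. Together with Assumption \ref{A:crit}, this gives, uniformly in $n$,
\begin{equation}\label{psin}
c|\xi|^\beta\leq\Rea\psi_n(\xi),\qquad|\psi_n(\xi)|\leq3|\xi|^2\qquad(\xi\in\mathbb Z^3).
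\end{equation}
Let $\psi_n(D)$ be the Fourier multiplier with this symbol, and put $\Pi=e^{-\psi_n(D)}$. For each $k$, the operator $\Pi$ maps $H^{-1}$ to $H^k$ with a bound independent of $n$. Both $\Pi$ and its adjoint multiply $\cos y_i$ by $r_i=e^{-\psi_n(e_i)}\in[e^{-1},1]$.

Two constants $M\geq1$ and $\epsilon\in(0,1)$ will be chosen in Step 4. Put
\[
s_n=\sum_{j>n}\frac{3(1+\epsilon)}{\Lambda_j}\leq C2^{-\beta\sqrt n/2}.
\]
For $n\geq1$ we call $[s_n,s_{n-1}]$ the $n$th cycle. Thus the cycles are run in decreasing order of $n$. Let $\zeta$ be continuous on $(0,s_0]$, with derivative $a^n$ on the $n$th cycle. On that cycle use the variables
\[
\tau=\Lambda_n(s-s_n),\qquad y=N_n(x+\zeta(s)),
\]
and write $A=\tilde A(\tau,y)$ and $b=(\Lambda_n/N_n)\,\tilde b(\tau,y)$. Equation \eqref{dyn} becomes
\begin{equation}\label{resc}
\partial_\tau\tilde A=-\psi_n(D)\tilde A+\mathfrak L_{\tilde b}\tilde A,\qquad 0\leq\tau\leq3(1+\epsilon).
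\end{equation}
Since $\Lambda_n/N_n\leq C$, the velocity $b$ is bounded if $\tilde b$ is bounded uniformly in $n$. This is the only use of the bound $\Rea\psi(\xi)\leq C|\xi|$.

\textsl{Step 2. Pulses and pauses.} On the $n$th cycle put
\[
\Omega_1=q_n^{-1}\sin(q_ny_2)\cos y_3,\qquad \Omega_2=\sin y_3\cos y_1,\qquad \Omega_3=\sin y_1\cos y_2,
\]
and $S_iA=\langle A_i\rangle_i\nabla\Omega_i$. Fix $\theta\in C_c^\infty(0,1)$ with $\theta\geq0$ and integral one. The cycle consists of three stages $i=1,2,3$. Measuring $\tau$ from the start of stage $i$, we take
\[
\tilde b=M\epsilon^{-1}\theta(\tau/\epsilon)\,\Omega_i(y)\,e_i,\qquad 0\leq\tau\leq1+\epsilon .
\]
So each stage is a pulse of length $\epsilon$ followed by a pause of length one. The velocity vanishes near the ends of the stages, and hence $b$ is smooth for $s>0$.

Let $U_i(\tau,\tau')$ be the solution operator of \eqref{resc} during the pulse. Since $\Rea\psi_n\geq0$, the usual energy estimate bounds it on $H^k$ by a constant $C(k,M)$ that does not depend on $n$ or $\epsilon$. Without the term $\psi_n(D)$, the solution would be $\Phi_\tau^*A$, where $\Phi_\tau$ is the flow of $\tilde b$. Here $\Phi_\epsilon(y)=y+M\Omega_i(y)e_i$. By Duhamel's formula and \eqref{psin},
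\[
\|U_i(\epsilon,0)A-\Phi_\epsilon^*A\|_{L^2}
=\Big\|\int_0^\epsilon U_i(\epsilon,\tau)\,\psi_n(D)\,\Phi_\tau^*A\,d\tau\Big\|_{L^2}\leq C(M)\,\epsilon\,\|A\|_{H^2}.
\]
Combining this with Lemma \ref{lem:shear}, we obtain
\begin{equation}\label{stage}
\big\|M^{-1}\Pi\,U_i(\epsilon,0)-\Pi S_i\big\|_{H^2\to H^2}\leq C/M+C(M)\,\epsilon .
\end{equation}

\textsl{Step 3. The limiting cycle has rank one.} Let $f=\langle A_1\rangle_1$. The operator $\Pi$ commutes with the partial means. Therefore
\[
\big\langle(\Pi S_1A)_2\big\rangle_2=\Pi\big[\cos y_3\,\langle f\cos q_ny_2\rangle_2\big]=:f_1(y_3),
\]
\[
\big\langle(\Pi S_2\Pi S_1A)_3\big\rangle_3=\langle f_1\cos y_3\rangle\;\Pi\cos y_1=r_1r_3\,\lambda_n(A)\cos y_1 ,
\]
where
\[
\lambda_n(A)=\big\langle A_1\cos(q_ny_2)\cos^2y_3\big\rangle .
\]
It follows that
\[
\Pi S_3\Pi S_2\Pi S_1A=\lambda_n(A)\,w,\qquad w=r_1r_3\,\Pi[\cos y_1\nabla\Omega_3].
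\]
The field $w$ does not depend on $y_3$, and $\langle w_1\rangle_1=\frac12r_1r_2r_3\cos y_2$. In the variables of the following cycle it reads $w^n(y)=w(q_{n-1}y)$. Hence there is a constant $C_0$ such that, for all $n\geq1$,
\begin{equation}\label{overlap}
\lambda_{n-1}(w^n)=\tfrac18r_1r_2r_3\geq c_0:=\tfrac18e^{-3},\qquad\|w^n\|_{H^2}\leq C_0 .
\end{equation}

Let $\mathcal C_n$ map the field at time $s_n$, written in the variables of cycle $n$, to the field at time $s_{n-1}$, written in the variables of cycle $n-1$. For $n-1=0$ we use $y=N_0(x+\zeta(s_0))$. By \eqref{stage},
\[
\mathcal C_nA=M^3\big(\lambda_n(A)\,w^n+E_nA\big),\qquad\sup_n\|E_n\|_{H^2\to H^2}\leq\eta .
\]
Here $\eta$ can be made arbitrarily small by taking first $M$ large and then $\epsilon$ small.

\textsl{Step 4. An invariant cone.} Put $K=4C_0/c_0$. Choose $M$ and $\epsilon$ so that $\eta K\leq\min(c_0/2,C_0)$ and $M^3c_0\geq4$. Define
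\[
\mathcal K_n=\{A\in H^2:0<\|A\|_{H^2}\leq K\lambda_n(A)\}.
\]
The functionals $\lambda_n$ have norm at most one on $H^2$. So for $A\in\mathcal K_n$,
\[
\lambda_{n-1}(\mathcal C_nA)\geq\tfrac12M^3c_0\,\lambda_n(A)\geq2\lambda_n(A),\qquad
\|\mathcal C_nA\|_{H^2}\leq2M^3C_0\,\lambda_n(A)\leq K\lambda_{n-1}(\mathcal C_nA).
\]
Thus $\mathcal C_n$ maps $\mathcal K_n$ into $\mathcal K_{n-1}$ and at least doubles the functional.

By \eqref{overlap}, $w^{j+1}\in\mathcal K_j$. Start from a positive multiple of this field at time $s_j$, chosen so that $\lambda_0$ equals one at time $s_0$. At each time $s_n$ with $n\leq j$, the field then has $H^2$ norm at most $K2^{-n}$. Let $j\to\infty$ and take weak limits along a diagonal subsequence. We obtain fields $A^n$ with
\[
\mathcal C_nA^n=A^{n-1},\qquad\|A^n\|_{H^2}\leq K2^{-n},\qquad\lambda_0(A^0)=1 .
\]
They define a solution $A$ of the equation in \eqref{dyn} on $(0,s_0]$, and no $A^n$ is zero.

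\textsl{Step 5. Flatness at $s=0$.} Every cycle ends with a pause, so $\|A^n\|_{H^k}\leq C_k\|A^{n+1}\|_{H^2}$ for all $k$. By the energy estimate, $\|\tilde A(\tau)\|_{H^k}\leq C_k2^{-n}$ throughout the $n$th cycle.

Now return to the variables $(s,x)$. Since $|\psi(\xi)|\leq C(1+|\xi|^2)$, we have $|a^n|\leq CN_n$. On the $n$th cycle, each derivative of $b$ is therefore bounded by a fixed power of $N_n$. Using the equation for the time derivatives, we see that each derivative of $A$ is bounded by $2^{-n}$ times a fixed power of $N_n$. Both $2^{-n}$ and $e^{-1/s_{n-1}}$ decay faster than every power of $N_n\leq2^{\sqrt n}$. This proves the assertions about $s\to0$.

Finally, choose $n_0$ with $s_{n_0}<T$. Keep $b$ and $A$ on $(0,s_{n_0}]$, and put $b=0$ and $A(s)=P_{s-s_{n_0}}A(s_{n_0})$ afterwards. The semigroup is injective on $L^2(\mathbb T^3)$, so $A(T,\cdot)\not\equiv0$. $\Box$

\medskip
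\noindent\textbf{Proof of Theorem \ref{thm:fail}}

Take $b$ and $A$ from Lemma \ref{lem:dynamo}. Reverse time by setting $t=T-s$, and regard both as fields on $\R^m$ whose last $m-3$ components vanish. After a translation in $x$ we have $A(0,x_0)\neq0$ and
\begin{equation}\label{back}
\partial_tA+\cL A+\mathfrak L_bA=0\quad(t<T),\qquad A(T,\cdot)=0 .
\end{equation}
Let $\cU$ be the closed ball of radius $\sup|b|+1$ about the origin. Put $\kappa(t)=e^{-1/(T-t)}$ and
\[
\ell(t,x,v)=\tfrac12\kappa(t)\,|v-b(t,x)|^2-A(t,x)\cdot\big(v-b(t,x)\big)\quad(t<T),\qquad\ell(T,\cdot,\cdot)=0 .
\]
By Lemma \ref{lem:dynamo}, $\ell$ is smooth up to $t=T$. This gives 1).

The equation $dy=b(t,y)\,dt+dL$, $y(0)=x_0$, has a unique strong solution on $[0,T)$. It extends to $T$ because $b$ is bounded. Let $u(t)=b(t,y(t-))$. At $v=b$ we have $\ell_{x_j}=\sum_iA_i\,\partial_jb_i$. By \eqref{back} and It\^{o}'s formula, $p(t)=A(t,y(t))$ solves the adjoint equation \eqref{adj}. Moreover,
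\[
\cH(t,x,v,A(t,x))=A\cdot b+\tfrac12\kappa(t)|v-b|^2 ,
\]
and for $t<T$ this has the unique minimizer $v=b$. This gives 2).

Clearly $J(u)=0$. Choose $\gamma\in(0,1]$ with $\gamma\sup|A|\leq1$. The feedback $b+\gamma A$ takes values in $\cU$ and defines an admissible control $v$, with state $x$. Since $\kappa\leq1$,
\[
J(v)=\E\int_0^T\big(\tfrac12\kappa\gamma^2-\gamma\big)|A(t,x(t))|^2\,dt\leq-\frac\gamma2\,\E\int_0^T|A(t,x(t))|^2\,dt<0 .
\]
The last inequality is strict because $A(0,x_0)\neq0$ and $x$ is right continuous. This gives 3). $\Box$

\begin{cor}\label{cor:iff}
Let $m\geq3$. Suppose that $\Rea\psi(\xi)$ lies between two positive multiples of $\varphi(|\xi|)$ for $|\xi|\geq1$, where $\varphi$ is positive, continuous and regularly varying with positive index. Suppose also that $\varphi(r)/r$ has a limit in $[0,\infty]$ as $r\to\infty$. Then the following are equivalent.

1) In every unconstrained problem satisfying Assumption \ref{A:data}, every feedback control that satisfies the maximum condition is optimal.

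2) $\varphi(r)/r\to\infty$.

In particular, for nondegenerate $\alpha$-stable noise, 1) holds if and only if $\alpha>1$.
\end{cor}

\noindent Proof. If the limit is infinite, apply Theorem \ref{thm:suff}. If it is finite, Potter's bounds for regularly varying functions give Assumption \ref{A:crit}, and Theorem \ref{thm:fail} applies. $\Box$

\begin{rem}
{\rm The construction needs three dimensions. Let $m=2$, and suppose that a smooth periodic adjoint field $\bp$ satisfies \eqref{synth}. Taking the curl of \eqref{cartan}, we find that $\omega=\partial_1\bp_2-\partial_2\bp_1$ solves
\[
\partial_t\omega+\cL\omega+\operatorname{div}(b\omega)=0,\qquad\omega(T)=0 .
\]
Multiply by $\omega/\sqrt{\omega^2+\delta^2}$, integrate over a period and let $\delta\to0$. This gives $\|\omega(t)\|_{L^1}\leq\|\omega(T)\|_{L^1}=0$. So such a field is a gradient, whatever the L\'{e}vy noise. This is the argument of Zeldovich's antidynamo theorem \cite{Ze}; see also \cite[Chapter V]{AK}.}
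\end{rem}

\section{Conclusions}\label{sec6}

For systems with additive L\'{e}vy noise and bounded differentiable coefficients, superlinear growth of $\Rea\psi$ makes the normal maximum principle a sufficient condition for feedback controls. This holds in every dimension, on every compact control domain, and without concavity. In dimension at least three the growth condition cannot be weakened within the class of Corollary \ref{cor:iff}, because dynamo action produces feedback extremals that are not optimal.

The results do not cover noise coefficients that depend on the state or on the control. They make no assertion about abnormal extremals, or about extremals that depend on the past of the state. For Cauchy noise in the plane, we do not know whether sufficiency holds when the adjoint field is not smooth.

\end{document}
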